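# Spatio-Temporal Pricing under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Fang and Parkes showed that a ridesharing platform can make it a subgame-perfect equilibrium for drivers to follow a welfare-optimal plan. They assume that the future is known and that drivers share the same costs and exit time. We remove both assumptions. Demand, supply and costs may follow any known process with finitely many scenarios, observed publicly as it unfolds, and drivers may differ in publicly known ways.

For every such finite market with impatient riders, we give a mechanism that is exactly subgame-perfect incentive compatible. From every history, its outcome is welfare-optimal, envy-free, individually rational and core-selecting, in terms of expected utilities. Only budget balance is relaxed. The expected subsidy per driver is $O(T\Lambda\sqrt{\min\{m,KT\}})$ for $T$ periods, $m$ drivers and $K$ driver states. Here $\Lambda$ is the expected sum, over periods, of the largest gap between consecutive rider values on a trip.

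One payment rule reproduces the original mechanism on its original domain, with no subsidy. A second rule makes following the dispatches the *unique* subgame-perfect equilibrium, at twice the subsidy bound plus an arbitrarily small amount. We also prove that strict budget balance is incompatible with the other properties under uncertainty. Already for $T=4$, the order of our bound on the imbalance is best possible.

## 1 Introduction

A ridesharing platform can propose trips to its drivers, but it cannot compel them. A driver who expects to earn more elsewhere, or a few minutes later, is free to refuse. Reliable service therefore needs payments under which drivers want to do what the platform proposes.

Ma, Fang and Parkes (2022), henceforth MFP, solved this problem for a market whose future is known. Their Spatio-Temporal Pricing (STP) mechanism computes an optimal plan, prices it in competitive equilibrium, and starts afresh whenever a driver deviates. Their main theorem makes accepting every dispatch a subgame-perfect equilibrium. The outcome is optimal, envy-free, individually rational, budget balanced and in the core. Three difficulties lie outside that theorem.

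- **Uncertainty.** Cars must be positioned before the platform knows whether it will rain or when a game will end. The proof for STP rests on $M^\natural$ concavity, which does not survive taking expectations. MFP name uncertainty as the next problem to solve.
- **Heterogeneous drivers.** Drivers have different shifts, costs and preferred areas. MFP show that different exit times alone can destroy competitive equilibrium.
- **Other equilibria.** Under STP, drivers can also settle on an equilibrium that wastes much of the welfare (Example 1).

### 1.1 Our results

We address all three difficulties with the *Contingent Spatio-Temporal Pricing* (CSTP) mechanism.

**The model.** There are $T$ periods and a finite tree of scenarios with known probabilities. The scenario determines rider requests, driver arrivals, costs and travel times, with arbitrary correlation across space and time. There are at most $m$ drivers, each in one of $K$ states that record her position and type. As in MFP, riders are impatient and non-strategic, and nobody has private information.

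Our bounds depend on how thick demand is. On each trip, sort the riders' values and append a zero. Take the largest gap between consecutive values on any trip in a period, and let $\Lambda$ be the expected sum of these gaps over all periods. Let $M=\min\{m,4KT\}$.

**Main results.** Theorem 1 shows that CSTP has every property in the main theorem of MFP other than budget balance. These properties hold exactly, at every market size. There are two payment rules.

- Under the *basic rule*, the expected subsidy per driver is at most $9T\Lambda\sqrt M$. On the economies of MFP this rule coincides with STP and the subsidy is zero, so Theorem 1 contains their theorem.
- Under the *strict rule*, following the dispatches is the only subgame-perfect equilibrium, even in mixed strategies. The expected subsidy per driver is at most $18T\Lambda\sqrt M+T\zeta$, for any chosen $\zeta>0$.

Theorem 2 shows that some imbalance is necessary. There are four-period economies, with random demand and identical driver costs, in which the other properties force a deficit or a surplus of order $\Lambda\sqrt M$ per driver. Hence the theorem of MFP, as stated, is false under uncertainty, and our dependence on $m$, $K$ and $\Lambda$ is tight. We do not claim that the dependence on $T$ is tight.

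The bounds are small when every trip with demand has many riders. Take a fixed network and horizon, $O(n)$ drivers of boundedly many types, and at least $n$ independently drawn riders on each such trip. Under a Lipschitz condition on the value distributions, the *total* expected subsidy is $O(\log n)$ (Corollary 1).

The proofs replace $M^\natural$ concavity by a stability property. Moving one driver may change the optimal plan completely, but it changes the value of any position by only $O(\Lambda\sqrt M)$. This limits what a driver can gain by forcing a new plan. When many drivers deviate together, prices can move a long way, but on average they move against the deviators. This gives uniqueness.

### 1.2 Related work

The closest work after MFP is by Cashore, Frazier and Tardos (2022). They study strategic drivers on a scenario tree, with prices obtained by repeatedly solving a fluid program. In the fluid limit, their mechanism is incentive compatible and all its equilibria are optimal. In large finite markets, most drivers have little incentive to deviate, and approximate equilibria are approximately optimal.

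We obtain exact incentives for every driver, exact optimality and a unique equilibrium in every finite market. The cost is a subsidy, whose optimal order we determine for a fixed horizon. Their model has two features that ours lacks: rider values and a per-trip driver disutility are private, and prices come from a convex program.

Rheingans-Yoo et al. (2019) study location preferences in a stationary continuum model. Zhao et al. (2022) maximize revenue and pay drivers by differences of a potential. They evaluate deviations against a fixed payment scheme, and their stochastic extension fixes the flow of drivers in advance.

Several of our tools have precedents. Paying by differences of continuation values, and replanning only after a deviation, are ideas of MFP. Compensating agents for lost opportunities is the "uplift" of electricity markets (Gribik et al. 2007; Guo et al. 2019), where opportunities are measured at given prices. Here the deviator changes the prices. Milgrom and Watt (2025) obtain approximate efficiency and asymptotic incentive compatibility without a deficit in static nonconvex markets. Watt (working paper) relates strongly monotone demand to small price impact.

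Our bound on the duality gap is of Shapley–Folkman type (Starr 1969; Aubin and Ekeland 1976). It combines randomized rounding, as used in aggregative optimization (see Liu et al. 2022), with a vertex-counting argument in the style of Lenstra et al. (1990). Deriving uniqueness from monotonicity goes back to Rosen (1965); see also Neyman (1997). Monderer and Tennenholtz (2004) study implementation by promised payments in general games.

## 2 Preliminaries

**Scenarios.** Time runs over $t=0,\dots,T$. Uncertainty is described by a finite rooted tree with all leaves at depth $T$ and known, positive transition probabilities. At time $t$ everyone observes the current node $\omega$, whose depth is $t(\omega)=t$. We write $\mathbb E_\omega$ for the expectation over the child $\nu$ of $\omega$.

**Riders.** Each non-leaf node has its own finite set of *trips*, and each trip has finitely many riders. A rider wants only that trip at that node. Her utility is her value minus her fare if she is carried, and zero otherwise. List the values on trip $e$ as
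$$v_e(1)\ge v_e(2)\ge\cdots\ge0,$$
padded with zeros, and put $v_e(0)=v_e(1)$.

**Drivers.** There is a set of $K$ driver states. At each node, finitely many drivers arrive in given states. At most $m\geq 1$ drivers arrive along any path of the tree.

A driver in state $x$ at a non-leaf node $\omega$ has a finite, nonempty set $\mathcal A(\omega,x)$ of actions. An action $a$ has a cost $c(a)$ and leads to a state $y(a)$ in the next period. It covers at most one trip $e(a)$ of the node, on which the driver can carry one rider. Drivers maximize expected payments minus costs.

A state is *passive* at $\omega$ if it has a single action and that action covers no trip. Otherwise it is *active*. Drivers who are en route, or who have left, are passive. A state may include a type, which accommodates different costs, shifts and location preferences. Random travel times are modeled by letting the node determine whether an en route state has become active.

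**MFP economies.** The model of MFP is the case in which the tree is a path and all drivers have the following options. A driver at location $a$ at time $t$ may take a trip $(a,b,t)$, which costs $c_{a,b,t}\ge0$ and ends at time $t+\delta(a,b)\le T$. She may instead exit at cost $\kappa_{T-t}\ge0$, where $\kappa_0=0$. A driver who has not yet entered may stay out for free. We call these *MFP economies*.

Let $\Phi_{a,t}$ be the increase in optimal welfare from one more driver, already on the platform, at $(a,t)$. STP follows an optimal plan and recomputes it after any deviation. For a ride on $(a,b,t)$, it charges the rider and pays the driver
$$p^\Phi_{a,b,t}=\Phi_{a,t}-\Phi_{b,t+\delta(a,b)}+c_{a,b,t}.$$

**Example 1.** Let $T=2$, with two locations one period apart. Staying and exiting are free, and crossing costs 1. One driver starts at each location. At time 1, each location has two riders of value 2 for a local trip.

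STP asks both drivers to stay, for a welfare of 4. Suppose instead that both cross. The new prices are 2, so each earns 1. If one of them stayed, the two would share a location, the price there would fall to 0, and she would earn 0. Exiting also gives 0. Crossing and then following the dispatches is therefore an equilibrium, with welfare 2. ∎

**Thickness.** Let $\Delta_\omega$ be the maximum of $v_e(k)-v_e(k+1)$ over all $k\geq1$ and all trips $e$ at $\omega$, or zero if there are no trips. Define
$$\Lambda_\omega=\Delta_\omega+\mathbb E_\omega[\Lambda_\nu],$$
with $\Lambda_\omega=0$ at leaves, and write $\Lambda$ for the value at the root. Put
$$M=\min\{m,4KT\},\qquad \varepsilon_\omega=(3+\sqrt{2M})\,\Lambda_\omega .$$
Note that $\mathbb E_\omega[\varepsilon_\nu]\le\varepsilon_\omega$.

## 3 Optimal Plans and Clearing Prices

Competitive equilibria need not exist in our model. This section shows that prices which clear only the riders' side are an adequate substitute.

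### 3.1 Plans

A *situation* $s$ consists of a node $\omega$ and the states $x_i$ of the drivers who have arrived. Together with the subtree below $\omega$, it defines a *continuation economy*. In this economy, $P(\nu)$ denotes the probability of node $\nu$ given $\omega$. For a trip $e$ at $\nu$, write $P_e=P(\nu)$ and $\Delta_e=\Delta_\nu$.

A *route* $\rho$ for a driver specifies an action at every non-leaf node of the subtree at which she is present, consistently with the state transitions. Let $\rho_e\in\{0,1\}$ indicate whether the route covers $e$, and let $c(\rho)$ be its $P$-weighted cost.

A *plan* gives a route $\rho_i$ to each driver, including those who arrive later. Its *load* on $e$ is $k_e=\sum_i\rho_{i,e}$, and these drivers carry the riders with the highest values. With $R_e(k)=\sum_{j=1}^kv_e(j)$, the welfare of the plan is
$$\sum_eP_eR_e(k_e)-\sum_ic(\rho_i).$$
Let $W(s)$ be the maximum. Every deterministic adaptive policy induces a plan, so $W(s)$ is the best expected welfare attainable from $s$. All nodes have positive probability, so an optimal plan remains optimal in every situation that it reaches.

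### 3.2 Prices

For a vector $q\ge0$ of trip prices, let
$$\pi_q(\rho)=\sum_eP_eq_e\rho_e-c(\rho).$$
The best payoff of a driver who could choose trips freely at these prices satisfies
$$V_q(\omega,x)=\max_{a\in\mathcal A(\omega,x)}\Big\{q_{e(a)}-c(a)+\mathbb E_\omega V_q(\nu,y(a))\Big\}.\tag{1}$$
Here $V_q=0$ at leaves, and $q_{e(a)}=0$ if $a$ covers no trip. The riders' surplus on $e$ is $S_e(q_e)=\sum_{j\geq 1}(v_e(j)-q_e)^+$. The dual objective is
$$D_s(q)=\sum_i\max_{\rho}\pi_q(\rho)+\sum_eP_eS_e(q_e),$$
where each maximum ranges over the routes of driver $i$. Any plan, of welfare $w$, satisfies
$$D_s(q)-w=\sum_i\Big[\max_\rho\pi_q(\rho)-\pi_q(\rho_i)\Big]+\sum_eP_e\,g_e(q_e,k_e),\tag{2}$$
where
$$g_e(z,k)=S_e(z)+zk-R_e(k)=\sum_{j>k}(v_e(j)-z)^++\sum_{j=1}^k(z-v_e(j))^+\ge0.$$
In particular, $D_s(q)\ge W(s)$.

**Definition 1.** A price vector $p$ is *clearing* for a plan if $v_e(k_e+1)\le p_e\le v_e(k_e)$ for all $e$. It is *clearing at $s$* if it is clearing for some optimal plan at $s$. A *reference price* at $s$ is a minimizer of $D_s$ over the box $Q=\prod_e[0,v_e(1)]$.

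At clearing prices, every served rider can afford her trip, and no unserved rider has a value above the price. A trip on which some driver travels empty has price zero.

**Lemma 1 (Duality gap).** *If $q$ is a reference price at a situation $s$ with node $\omega$, then $D_s(q)-W(s)\le M\Lambda_\omega$.*

The proof is in Appendix A.1. We round a fractional plan one period at a time. In each period at most $4K$ drivers need rounding, and each costs at most $\Lambda_\omega$. The number of scenarios plays no role.

**Lemma 2 (Price stability).** *Let $s$ and $s'$ be situations at the same node $\omega$, with driver states $(x_i)$ and $(x_i')$ and reference prices $q$ and $q'$.*

1. *If $p$ is clearing for an optimal plan $(\rho_i)$ at $s$, then $V_p(\omega,x_i)-\pi_p(\rho_i)\le2\Lambda_\omega$ for every driver present at $\omega$.*
2. *Suppose that $s'$ differs from $s$ in the state of at most one driver, and that $p'$ is clearing at $s'$. Then $|V_{p'}(\omega,x)-V_q(\omega,x)|\le\varepsilon_\omega$ for every state $x$.*
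3. *However many states differ,*
$$\sum_i\big[V_q(\omega,x_i')-V_q(\omega,x_i)+V_{q'}(\omega,x_i)-V_{q'}(\omega,x_i')\big]\ge0 .$$

The proof is in Appendix A.2. For part 2, a price that misses the clearing interval by $\eta$ contributes at least $P_e\eta^2/(2\Delta_e)$ to (2), and Lemma 1 limits the sum of these contributions.

## 4 The Contingent Spatio-Temporal Pricing Mechanism

### 4.1 A dynamic mechanism

We use the framework of MFP, with expected utilities. In each period, a mechanism observes the history and offers each driver a dispatch and a nonnegative payment. A dispatch is an action, possibly with a rider. Passive drivers are not paid.

The drivers then move simultaneously. Each either *follows* her dispatch, or *deviates* by doing something else, which must be an available action without a rider. A deviator receives nothing and is charged nothing in that period. A rider pays her fare only if she is carried. All actions are observed. In the *straightforward profile*, every driver follows after every history.

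**Definition 2.** A mechanism is

- *subgame-perfect incentive compatible* (SPIC) if the straightforward profile is a subgame-perfect equilibrium;
- *temporally consistent* if, after a deviation, it proceeds as it would from the start of the continuation economy;
- *individually rational for riders* if no rider ever pays more than her value.

**Definition 3.** The straightforward outcome from a history ending in situation $s$ is

- *welfare-optimal* if its expected welfare is $W(s)$;
- *envy-free* if drivers in the same state have the same expected continuation payoff, and no rider prefers the service and fare of another rider on her trip;
- *individually rational for drivers* if every driver who can stay out for free has a nonnegative expected payoff;
- *core-selecting* if no set of drivers and riders has a plan of its own, with transfers among its members, that gives all of them at least their expected utility and one of them more.

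A driver's *subsidy* is her total payment minus the fares of the riders she carries. Strict budget balance means that the total subsidy is zero under every strategy profile.

### 4.2 The mechanism

**Definition 4 (CSTP).** At time 0, and in the period after any deviation, let $s$ be the current situation. The mechanism does the following, breaking ties in a way that depends only on the continuation economy.

- **Dispatches.** Choose an optimal plan at $s$. Dispatch according to it, as the scenario unfolds, until the next deviation.
- **Fares.** Among the prices that are clearing for this plan, take those minimizing $D_s(p)$. Among these, choose a vector $p=p^s$ minimizing $\sum_{\nu,x}V_p(\nu,x)$. The fare on trip $e$ is $p_e$.
- **Payments.** Compute a *promised payoff* $u^s(\omega,x)$ for all states and all nodes of the subtree, by one of the two rules below. A driver in state $x$ who follows a dispatch with action $a$ at $\omega$ receives
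$$r=u^s(\omega,x)-\mathbb E_\omega u^s(\nu,y(a))+c(a).\tag{3}$$

Under both rules, $u^s=0$ at leaves. For a passive state with action $a$, we set $u^s(\omega,x)=-c(a)+\mathbb E_\omega u^s(\nu,y(a))$, so that (3) is zero. The rules differ on active states.

*Basic rule.* Let $u^s(\omega,x)$ be the largest of the following numbers:

- $p_{e(a)}-c(a)+\mathbb E_\omega u^s(\nu,y(a))$, for each $a\in\mathcal A(\omega,x)$;
- $-c(a')+\mathbb E_\omega u^{s'_\nu}(\nu,y(a'))$, for each deviation $a'$ of each driver whom the plan places in state $x$ at $\omega$. Here $s'_\nu$ is the situation at $\nu$ when she alone deviates.

This defines $u^s(\omega,\cdot)$ for all $s$ simultaneously, by backward induction on $t(\omega)$.

*Strict rule.* Fix $\zeta>0$. With $t=t(\omega)$, let
$$u^s(\omega,x)=V_p(\omega,x)+\beta_\omega,\qquad \beta_\omega=4(T-t-1)\,\varepsilon_\omega+(T-t)\,\zeta .$$
The numbers $M$ and $\zeta$ are constants of this rule and are kept when it replans. The analysis uses only $M\ge\min\{m,4KT\}$, which remains true in every continuation economy.

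We can now state the main result.

**Theorem 1.** *In every economy of Section 2, and under either payment rule, CSTP is temporally consistent, SPIC and individually rational for riders. From every history, its straightforward outcome is welfare-optimal, envy-free, core-selecting and individually rational for drivers. In addition:*

**(a)** *No driver is paid less than the fare of her rider. Put*
$$\gamma_\omega=\begin{cases}9\,T\Lambda_\omega\sqrt M&\text{under the basic rule,}\\[2pt] 18\,T\Lambda_\omega\sqrt M+T\zeta&\text{under the strict rule.}\end{cases}$$
*In the straightforward outcome from any history ending at $\omega$, the expected subsidy is at most $\gamma_\omega$ for each driver present, and at most $m\gamma_\omega$ in total. Under an arbitrary strategy profile, the expected total is at most $Tm\gamma_\omega$.*

**(b)** *In an MFP economy, the basic rule makes the same dispatches and payments as STP with the same choice of optimal plans. It is therefore strictly budget balanced there.*

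**(c)** *Under the strict rule, the straightforward profile is the unique subgame-perfect equilibrium, in pure or mixed strategies. The same holds for the game among any subset of the drivers when the others always follow.*

The proof is in Appendix A.3. Its main step concerns a period in which a set $C$ of drivers deviates. For each member of $C$, consider her gain from returning to her dispatch while the others still deviate. By parts 2 and 3 of Lemma 2, these gains sum to at least $\zeta|C|$ under the strict rule. Thus no group of drivers has a self-enforcing agreement to deviate.

### 4.3 Some imbalance is necessary

**Theorem 2.** *Let $d\ge9$ and $N\ge d^2$ be integers, and put $G=N(d-8)/5$. There is an economy with*
$$T=4,\qquad m=N+2d^2,\qquad K=6d^2+5,\qquad\Lambda\le2,$$
*which differs from an MFP economy only in having random demand, and for which the following holds. Suppose a mechanism is SPIC, individually rational for riders, and welfare-optimal and envy-free from every history. Then, in its straightforward outcome, either*

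1. *the expected total subsidy from time 0 is at least $G$, or*
2. *from some history, expected fares exceed expected payments by at least $G$.*

Here $m\le3N$ and $M=\Theta(d^2)$, so $G=\Omega(m\Lambda\sqrt M)$. This matches Theorem 1(a) up to a constant. Rescaling all values and costs gives any other $\Lambda>0$. The theorem does not assume temporal consistency.

The construction is in Appendix A.4. Uncertainty makes $2d^2$ drivers complements, so that they should all take one position or all take another. The two choices are almost tied in welfare, but they give very different prices at a stadium. Each of $N$ other drivers can tip the choice with one deviation, and then profit from the higher price.

The history in case 2 of the proof is in the last period, where drivers could instead decline everything and no money would move. Strict budget balance therefore excludes both cases, and is impossible.

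Even without uncertainty, strict budget balance rules out the conclusion of Theorem 1(c).

**Proposition 1.** *Consider a mechanism for MFP economies that is temporally consistent, SPIC, strictly budget balanced, welfare-optimal and envy-free. In some economy with positive optimal welfare, it has a subgame-perfect equilibrium with zero welfare.*

*Proof.* Take one location, two drivers, $T=2$ and free exit. The trip at time 0 costs $\eta\in(0,1)$ and has one rider, of value $\eta/2$. The trip at time 1 is free and has one rider, of value 1. An optimal plan has one driver carry both riders and the other exit at once.

If both drivers exit, no fare is collected. Budget balance therefore makes the payment for the dispatched exit zero. By envy-freeness, both drivers have equilibrium payoff zero.

The working driver could drive the first trip empty. She would then be alone in a one-period economy, where the mechanism offers some payment $r$ for the last rider. SPIC gives $r\le\eta$. Along some sequence $\eta\to0$ the same driver is the working one, so this one-period economy is fixed and $r=0$. In that economy, refusing the rider is an equilibrium. ∎

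## 5 Large Markets

We evaluate the subsidy for demand similar to that of Cashore et al. (2022). Fix $T$, a bound $J$ on the number of trips per node, and a constant $\lambda$. Consider economies indexed by $n\geq2$, with $m=O(n)$.

In each period, a public event determines the number of riders and a value distribution $F_e$ for each trip. Each trip has either no riders or at least $n$. Given the event and the past, the values on $e$ are independent draws from $F_e$, rounded down to multiples of $1/n$ to keep the tree finite. Each quantile function $F_e^{-1}$ is $\lambda$-Lipschitz and vanishes at 0.

**Corollary 1.** *In these economies, use the basic rule, or the strict rule with $\zeta=1/n$. If $K$ is bounded, the expected total subsidy from time 0 is $O(\log n)$. For arbitrary $K$, it is $O(\sqrt n\log n)$.*

*Proof.* Write the unrounded values as $F_e^{-1}(U)$ with $U$ uniform on $[0,1]$. The first $n$ uniform draws on a trip cut $[0,1]$ into $n+1$ pieces, and further draws only subdivide them. Each piece is longer than $z$ with probability at most $e^{-nz}$.

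By a union bound and integration, the longest piece over all trips has expected length at most $(1+\ln(J(n+1)))/n$. Every gap between consecutive values is at most $\lambda$ times that length, plus $1/n$. Hence $\Lambda=O(\log n/n)$, and Theorem 1(a) applies. ∎

A commission on driver surplus, as suggested by MFP, can pay for the subsidy. Let $V_0$ be the value function (1) at zero prices, and let $\gamma$ be $\gamma_\omega$ at the root. Let $\Sigma$ be the expected sum of $u-V_0$ over all drivers, evaluated at their arrival under the time 0 plan.

**Corollary 2.** *For $\alpha\in[0,1)$, replace $u^s$ by $(1-\alpha)u^s+\alpha V_0$ in (3). The mechanism remains temporally consistent, SPIC, welfare-optimal, envy-free and individually rational, and the strict rule keeps its unique equilibrium. The platform's expected profit from time 0 is at least $\alpha\Sigma-m\gamma$.*

*Proof.* Suppose first that payments are given by (3) with $V_0$ in place of $u^s$. By (1), they are nonnegative and vanish in passive states. A driver who follows from now on gets $V_0$, whatever the others do, and one who deviates first gets at most $V_0$.

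The new payoffs are a convex combination of these payoffs and the original ones. The incentive inequalities in Appendix A.3 therefore persist, with $(1-\alpha)\zeta$ in place of $\zeta$. Continuation payoffs are still equal for drivers in the same state, and are at least $V_0$. Dispatches and fares are unchanged, and expected payments fall by $\alpha\Sigma$. ∎

If $K$ is bounded and $\Sigma=\Omega(n)$, a commission rate of $O(\log n/n)$ thus removes the expected deficit for large $n$. Exact core selection may be lost.

## 6 Concluding Remarks

The payment formula of STP survives uncertainty and heterogeneity. A driver is paid the value of her present position, minus the expected value of her next position, plus her cost. What changes is that these values must include an allowance for her ability to move prices by forcing a new plan.

**Thin trips.** The incentive, welfare and fairness guarantees hold in every economy of Section 2. The subsidy bound, however, depends on the largest value gap in each period, so a single thin trip can make it weak. A bound that treats thin and thick trips separately would be useful.

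**Computation.** CSTP solves a finite stochastic control problem exactly, and the basic rule also recurses over deviations. We make no claim of polynomial running time.

**Information.** The platform knows the scenario probabilities, and it observes rider values and driver types as they are revealed. Eliciting these quantities is a separate problem.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Extend $R_e$ to $[0,\infty)$ by linear interpolation. A *fractional plan* gives each driver a distribution over her routes. Its value is $\sum_eP_eR_e(\ell_e)$ minus the expected costs, where $\ell_e$ is the mean load. Let $\overline W(s)$ be the largest such value.

Since $g_e\ge0$, we have $R_e(\ell)\le z\ell+S_e(z)$ for all $z,\ell\ge0$. Equality holds at $z=v_e(\lfloor\ell\rfloor+1)$. Therefore
$$R_e(\ell)=\min_{z\in[0,v_e(1)]}\{z\ell+S_e(z)\}.$$
After this substitution, the objective is affine in the distributions and convex in the prices. The minimax theorem gives $\overline W(s)=\min_QD_s$. It remains to bound $\overline W(s)-W(s)$.

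**Step 1: rounding one driver.** The function $R_e$ is concave, and its slopes on any interval of length one differ by at most $\Delta_e$. So for $\ell\ge0$ and $\mu\in[0,1]$,
$$R_e(\ell+\mu)-(1-\mu)R_e(\ell)-\mu R_e(\ell+1)\le\mu(1-\mu)\Delta_e\le\mu\Delta_e .$$
Replace one driver's distribution by a single route sampled from it. If she covers $e$ with probability $\mu_e$, the expected loss of value is at most $\sum_eP_e\Delta_e\mu_e$. At each node, the $\mu_e$ sum to at most one. Hence some route loses at most
$$\sum_{\nu:\ \text{she is present at }\nu}P(\nu)\Delta_\nu\le\Lambda_\omega .$$
Round all drivers in turn. At most $m$ are present at any node, so $\overline W(s)-W(s)\le m\Lambda_\omega$.

**Step 2: few drivers need to randomize at $\omega$.** Take an optimal fractional plan. Let $z^*_{x,a}$ be the expected number of drivers in state $x$ who take action $a$ at $\omega$, and let $\ell_e^*$ be the mean loads. Consider the polytope of vectors $z\ge0$ such that:

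- for each state $x$, the sum $\sum_az_{x,a}$ is the same as for $z^*$;
- for each state $y$, the sum of $z_{x,a}$ over pairs with $y(a)=y$ is the same as for $z^*$;
- for each trip $e$ at $\omega$, the sum of $z_{x,a}$ over pairs with $e(a)=e$ lies in $[\lfloor\ell^*_e\rfloor,\lfloor\ell^*_e\rfloor+1]$.

The value earned at $\omega$ is affine on this polytope. Let $z$ be a vertex that maximizes it, and let $f$ be the number of non-integer coordinates of $z$.

These coordinates are positive. So $f$ is at most the number of tight constraints in the list that involve them, since otherwise $z$ could be perturbed in two opposite directions. There are at most $2K$ constraints of the first two kinds. A tight constraint of the third kind has an integer right-hand side, so it involves either no non-integer coordinate or at least two. Different trips involve disjoint coordinates. Thus $f\le2K+f/2$, that is, $f\le4K$.

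Assign action $a$ outright to $\lfloor z_{x,a}\rfloor$ drivers in state $x$. At most $f$ drivers remain, and we let them randomize in proportion to the fractional parts. A driver whose action leads to $y$ draws the rest of her route from the pooled distribution of continuations used at $y$ in the original fractional plan. Later arrivals keep their distributions.

The mass entering each $y$ is unchanged, so all later mean loads and costs are unchanged. The new fractional plan is therefore optimal, and at most $4K$ of its drivers randomize at $\omega$.

**Step 3: induction.** We show that $\overline W(s)-W(s)\le4K(T-t)\Lambda_\omega$, where $t=t(\omega)$. This is trivial at leaves.

Otherwise, round the randomizing drivers of Step 2 using Step 1, which loses at most $4K\Lambda_\omega$. All actions at $\omega$ are now deterministic. Let $w$ be the welfare they earn, and let $s_\nu$ be the resulting situations. By induction,
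$$\begin{aligned}\overline W(s)&\le4K\Lambda_\omega+w+\mathbb E_\omega\overline W(s_\nu)\\&\le4K\Lambda_\omega+w+\mathbb E_\omega W(s_\nu)+4K(T-t-1)\,\mathbb E_\omega\Lambda_\nu\\&\le W(s)+4K(T-t)\Lambda_\omega .\end{aligned}$$
Together with Step 1, this proves the lemma. ∎

### A.2 Proof of Lemma 2

We omit the argument $\omega$ of $V$. Every route from $\omega$ satisfies
$$\sum_eP_e\Delta_e\rho_e\le\Lambda_\omega.\tag{4}$$
If $\Delta_e=0$, all values on $e$ are zero, and so are all prices considered below. We omit such trips from the sums.

**Step 1: an exchange inequality, and part 1.** Take an optimal plan $(\rho_i)$ at $s$. Let $p^+_e=v_e(k_e)$ and $p^-_e=v_e(k_e+1)$. Both vectors are clearing.

Suppose $s'$ arises from $s$ by changing the state of driver $i$ to $x_i'$. Deleting her route lowers welfare by $\pi_{p^+}(\rho_i)$. All loads are then at most $k_e$, so adding a route $\rho$ from $x_i'$ raises welfare by at least $\pi_{p^-}(\rho)$. Hence
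$$W(s')\ge W(s)-\pi_{p^+}(\rho_i)+V_{p^-}(x_i').\tag{5}$$
Taking $s'=s$ gives $V_{p^-}(x_i)\le\pi_{p^+}(\rho_i)$. If $p$ is clearing for this plan, then $|p_e-p_e^\pm|\le\Delta_e$. By (4), replacing $p^\pm$ by $p$ changes each side by at most $\Lambda_\omega$. This proves part 1.

**Step 2: a small gap implies close values.** Let $\tilde s$ be any situation at $\omega$. Let $p$ be clearing at $\tilde s$, and let $\tilde q\in Q$ satisfy $D_{\tilde s}(\tilde q)-W(\tilde s)\le\Gamma$. We claim that, for every state $x$,
$$|V_p(x)-V_{\tilde q}(x)|\le\Lambda_\omega+\sqrt{2\Gamma\Lambda_\omega}.\tag{6}$$

Let $k_e$ be the loads of an optimal plan for which $p$ is clearing. Let $\eta_e$ be the distance from $\tilde q_e$ to the interval $[v_e(k_e+1),v_e(k_e)]$.

- If $\tilde q_e$ lies below the interval, then $v_e(k_e+1+j)-\tilde q_e\ge\eta_e-j\Delta_e$ for all $j\ge0$.
- If it lies above, then $k_e\ge1$, and $\tilde q_e-v_e(k_e-j)\ge\eta_e-j\Delta_e$ for $0\le j<k_e$. Also $\eta_e\le v_e(1)-v_e(k_e)\le(k_e-1)\Delta_e$, so $\eta_e-j\Delta_e\le0$ for $j\ge k_e$.

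In either case,
$$g_e(\tilde q_e,k_e)\ge\sum_{j\ge0}(\eta_e-j\Delta_e)^+\ge\int_0^\infty(\eta_e-z\Delta_e)^+\,dz=\frac{\eta_e^2}{2\Delta_e}.$$
By (2), it follows that $\sum_eP_e\eta_e^2/\Delta_e\le2\Gamma$. Since $|p_e-\tilde q_e|\le\Delta_e+\eta_e$, inequality (4) and Cauchy–Schwarz give, for every route $\rho$,
$$|\pi_p(\rho)-\pi_{\tilde q}(\rho)|\le\Lambda_\omega+\Big(\sum_eP_e\Delta_e\rho_e\Big)^{1/2}\Big(\sum_e\frac{P_e\eta_e^2}{\Delta_e}\Big)^{1/2}\le\Lambda_\omega+\sqrt{2\Gamma\Lambda_\omega}.$$
Maximizing over the routes from $x$ proves (6).

**Step 3: part 2.** By Lemma 1 and (6), every $p$ that is clearing at $s$ satisfies
$$|V_p(x)-V_q(x)|\le(1+\sqrt{2M})\Lambda_\omega\quad\text{for all }x.$$
This settles the case $s'=s$, and it applies to $p^\pm$.

Now let $s'$ differ from $s$ in the state of driver $i$. Then $D_{s'}(q)=D_s(q)+V_q(x_i')-V_q(x_i)$. Using (5) and $\pi_{p^+}(\rho_i)\le V_{p^+}(x_i)$, we obtain
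$$\begin{aligned}D_{s'}(q)-W(s')&\le M\Lambda_\omega+[V_q(x_i')-V_{p^-}(x_i')]+[V_{p^+}(x_i)-V_q(x_i)]\\&\le(M+2+2\sqrt{2M})\Lambda_\omega\\&=(\sqrt M+\sqrt2)^2\Lambda_\omega .\end{aligned}$$
Apply (6) at $s'$ with this value of $\Gamma$. The resulting bound is $(3+\sqrt{2M})\Lambda_\omega=\varepsilon_\omega$.

**Step 4: part 3.** The sum in question equals
$$[D_{s'}(q)-D_{s'}(q')]+[D_s(q')-D_s(q)].$$
Both brackets are nonnegative, because $q'$ minimizes $D_{s'}$ and $q$ minimizes $D_s$ over the same box. ∎

### A.3 Proof of Theorem 1

Fix a history ending at a non-leaf node $\omega$ of depth $t$. Let $p$ and $u$ be the prices and promised payoffs in force. The current situation is the one foreseen by the plan in force, because the mechanism replans after every deviation. The rest of that plan is therefore optimal, and $p$ is clearing for it.

This gives welfare-optimality, and also individual rationality and envy-freeness for riders. Temporal consistency holds by construction.

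**Step 1: promised payoffs.** For the strict rule, $\beta$ vanishes at leaves, and $\mathbb E_\omega\varepsilon_\nu\le\varepsilon_\omega$ gives
$$\beta_\omega-\mathbb E_\omega\beta_\nu\ge4\,\mathbb E_\omega\varepsilon_\nu+\zeta.\tag{7}$$
Backward induction shows that, under this rule,
$$0\le u(\omega,x)-V_p(\omega,x)\le\beta_\omega,\tag{8}$$
and that this difference depends only on $(\omega,x)$, not on the plan.

Under both rules, every action $a\in\mathcal A(\omega,x)$ satisfies
$$u(\omega,x)\ge p_{e(a)}-c(a)+\mathbb E_\omega u(\nu,y(a)).\tag{9}$$
For passive states and for the basic rule, this is part of the definition. For active states under the strict rule, it follows from (1), (7) and (8).

By (9), we have $u\ge V_p$, and the payment (3) is at least $p_{e(a)}\ge0$. The fare collected on a dispatch is exactly $p_{e(a)}$, because trips with an empty driver have price zero. So subsidies are nonnegative in every period.

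By telescoping (3), a driver in state $x$ has straightforward continuation payoff $u(\omega,x)$. This gives envy-freeness for drivers. Since $u\ge V_p\ge V_0$, it also gives their individual rationality.

For the core, evaluate all utilities in expectation at $\omega$. Each driver receives at least $\max_\rho\pi_p(\rho)$, and a rider of value $v$ on trip $e$ receives $P_e(v-p_e)^+$. The total utility of a coalition is thus at least the dual objective, at $p$, of the economy formed by its members. By (2), this is at least the welfare of any plan of theirs. So no coalition blocks.

**Step 2: incentives under the basic rule.** Suppose one driver deviates to $a'$ now, and everyone follows afterwards. She receives
$$-c(a')+\mathbb E_\omega u^{s'_\nu}(\nu,y(a')).$$
By definition, this is at most $u(\omega,x)$. The game is finite and has observed actions, so the one-deviation principle gives SPIC.

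We next show, for all plans at once, that
$$u(\omega,x)\le V_p(\omega,x)+2(T-t-1)\varepsilon_\omega.\tag{10}$$
Both sides vanish at leaves. Assume (10) at depth $t+1$. By (1), the bound then holds for passive states and for the first kind of number in the basic rule.

For the second kind, let $s_\nu$ be the planned situation at $\nu$, and let $p'$ be the prices chosen at $s'_\nu$. These situations differ in at most one driver. By Lemma 2(2), both $V_{p'}(\nu,\cdot)$ and $V_p(\nu,\cdot)$ are within $\varepsilon_\nu$ of the values at a reference price of $s_\nu$. With $y'=y(a')$, we get
$$\begin{aligned}-c(a')+\mathbb E_\omega u^{s'_\nu}(\nu,y')&\le-c(a')+\mathbb E_\omega\big[V_p(\nu,y')+2\varepsilon_\nu+2(T-t-2)\varepsilon_\nu\big]\\&\le V_p(\omega,x)+2(T-t-1)\varepsilon_\omega .\end{aligned}$$
This proves (10).

**Step 3: incentives under the strict rule, and part (c).** Consider the simultaneous-move game at the present history, when everyone follows from the next period on. Take a pure profile in which a nonempty set $C$ of drivers deviates. For $i\in C$, let $x_i$ be her state, which is active, and let $y_i$ be her planned next state. Let $a_i'$ be her actual action, and put $y_i'=y(a_i')$.

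At each child $\nu$, define:

- the planned situation $s_\nu$ and the actual situation $s'_\nu$, with reference prices $q$ and $q'$;
- the prices $p'$ that the mechanism chooses at $s'_\nu$;
- the prices $p^i$ that would be in force if $i$ followed while the rest of $C$ still deviated. If $C=\{i\}$, then $p^i=p$.

The vector $p$ is clearing at $s_\nu$. The vectors $p'$ and $p^i$ are clearing at situations that differ from $s'_\nu$ in at most one driver. By Lemma 2(2), for every state at $\nu$,
$$|V_p-V_q|\le\varepsilon_\nu,\qquad|V_{p'}-V_{q'}|\le\varepsilon_\nu,\qquad|V_{p^i}-V_{q'}|\le\varepsilon_\nu.\tag{11}$$

By (8), the payoff of driver $i$ in the given profile is at most
$$-c(a_i')+\mathbb E_\omega\big[V_{p'}(\nu,y_i')+\beta_\nu\big].$$
If she alone switched to following, she would receive (3) now, and then her promised payoff under the plan in force at $\nu$. The difference in (8) does not depend on the plan, so her payoff would be
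$$V_p(\omega,x_i)+\beta_\omega+\mathbb E_\omega\big[V_{p^i}(\nu,y_i)-V_p(\nu,y_i)\big].$$
By (1), $V_p(\omega,x_i)\ge-c(a_i')+\mathbb E_\omega V_p(\nu,y_i')$. Her gain $G_i$ from switching therefore satisfies
$$\begin{aligned}G_i&\ge\beta_\omega-\mathbb E_\omega\beta_\nu+\mathbb E_\omega\big[V_p(\nu,y_i')-V_p(\nu,y_i)+V_{p^i}(\nu,y_i)-V_{p'}(\nu,y_i')\big]\\&\ge\zeta+\mathbb E_\omega\big[V_q(\nu,y_i')-V_q(\nu,y_i)+V_{q'}(\nu,y_i)-V_{q'}(\nu,y_i')\big],\end{aligned}$$
where the second line uses (7) and (11). Drivers outside $C$ have the same state in $s_\nu$ and $s'_\nu$. Summing over $C$ and applying Lemma 2(3) at each child gives
$$\sum_{i\in C}G_i\ge\zeta\,|C|.\tag{12}$$

For $|C|=1$, this says that a lone deviation loses at least $\zeta$. The one-deviation principle gives SPIC.

Now take any mixed equilibrium of this one-period game, so that $C$ is random. For each driver, the expected gain from following with certainty is at most zero. By (12), these expected gains sum to at least $\zeta\,\mathbb E|C|$. Hence $C$ is empty almost surely.

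Backward induction now shows that, in every subgame-perfect equilibrium, all drivers follow after every history. If some drivers are required to follow, the same argument applies with the sum taken over the others. This proves (c).

**Step 4: part (a).** Consider a driver in state $x$ at $\omega$, with remaining route $\rho$. Her expected subsidy is $u(\omega,x)-\pi_p(\rho)$. By Lemma 2(1), together with (10) or (8), this is at most
$$2\Lambda_\omega+2(T-1)\varepsilon_\omega\le2T\varepsilon_\omega$$
under the basic rule, and at most
$$2\Lambda_\omega+\beta_\omega\le4T\varepsilon_\omega+T\zeta$$
under the strict rule. Since $M\ge1$, we have $\varepsilon_\omega\le4.5\,\Lambda_\omega\sqrt M$. This gives the bound $\gamma_\omega$.

For the total, let $\nu_i$ be the first node of the continuation economy at which driver $i$ is present. The expected total subsidy is at most $\sum_iP(\nu_i)\gamma_{\nu_i}$. We have $\sum_iP(\nu_i)\le m$, and
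$$\sum_iP(\nu_i)\Lambda_{\nu_i}=\sum_\nu P(\nu)\Delta_\nu\cdot\#\{\text{drivers present at }\nu\}\le m\Lambda_\omega .$$
So the total is at most $m\gamma_\omega$.

Finally, consider an arbitrary profile. A driver who deviates at a node $\nu$ gets no subsidy there. A driver who follows gets at most $\gamma_\nu$, because her subsidy in that period is one nonnegative term of the expected sum just bounded. At each depth, the expectation of $\gamma_\nu$ is at most $\gamma_\omega$. Summing over drivers and periods gives $Tm\gamma_\omega$.

**Step 5: part (b).** We use two results of MFP, namely their Theorem 2 and Step 1 of its proof. First, STP is SPIC. Second, in an MFP economy, $p^\Phi$ forms a competitive equilibrium with any optimal plan. This means that:

- each driver's route maximizes $\pi_{p^\Phi}$;
- served riders have values at least the price, and unserved riders have values at most the price;
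- a trip that some driver takes empty has price zero.

The definition of $\Phi$ gives $p^\Phi\ge0$ and $\Phi_{a,t}\ge-\kappa_{T-t}$, because an extra driver can travel empty or exit. Write $V_p(a,t)$ for the value of a driver who is on the platform and available at $(a,t)$. Telescoping along a route gives $V_{p^\Phi}(a,t)\le\Phi_{a,t}$.

Let $p^\circ$ equal $p^\Phi$ on the trips used by the plan, and $v_e(1)$ on all other trips. Then $p^\circ\le p^\Phi$, the vector $p^\circ$ is clearing, and the planned routes remain optimal at $p^\circ$. By (2), $D_s(p^\circ)=W(s)$. Also $V_{p^\circ}(a,t)\le\Phi_{a,t}$.

Every clearing $p$ that minimizes $D_s$ therefore has $D_s(p)=W(s)$. Apply (2) to the economy with an extra driver at $(a,t)$. This gives
$$W(s)+\Phi_{a,t}\le D_s(p)+V_p(a,t),$$
so $V_p(a,t)\ge\Phi_{a,t}$. The value of any other state is $0$, or some $V_p(a,t)$, or some $\max\{0,V_p(a,t)\}$. The second minimization in Definition 4 thus forces $V_p(a,t)=\Phi_{a,t}$ for the chosen $p$.

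By (2), every planned route is optimal at this $p$. So every dispatched action attains the maximum in (1), and $p_e=p_e^\Phi$ on every trip used.

It remains to show that $u=V_p$, which we do by backward induction for all plans at once. Suppose it holds at all later times. In the basic rule, the largest number of the first kind is then $V_p(\omega,x)$. Each number of the second kind is the payoff from a single deviation under STP. Since STP is SPIC, this is at most the driver's payoff from following, which is $V_p(\omega,x)$. Passive states are immediate.

Hence $u=V_p$. The payment (3) is then $p^\Phi_e$ for a ride and zero otherwise, as under STP. ∎

### A.4 Proof of Theorem 2

**The economy.** Let $n=d^2$, and partition $\mathbb Z_n$ into $d$ blocks of size $d$. The locations are $I,I',Z,Z'$, together with
$$A_j,\ A_j^0,\ A_j^1,\ B_j,\ B_j^0,\ B_j^1\qquad(j\in\mathbb Z_n).$$
All distances are 1. With one more state for drivers who have left, $K=6n+5$.

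There are $N$ *regular* drivers at $I$ at time 0. At time 1, one driver becomes available at each $A_j$ and each $B_j$. All drivers are already on the platform.

Put $c_1=(d+1)/(8d)$ and $H=N+d+1$. Costs do not depend on the scenario. They are as follows, for all $j,l\in\mathbb Z_n$ and $b\in\{0,1\}$.

| Time | Action | Cost |
|---|---|---|
| 0 | $I\to I$, $I\to I'$ | $0$ |
| 1 | $I\to I$, $I'\to I'$, $B_j\to B_j^b$, and $A_j\to A_j^0$ for $j\neq0$ | $0$ |
| 1 | $A_0\to A_0^0$ | $3/8$ |
| 1 | $A_j\to A_j^1$ | $c_1$ |
| 2 | exit, $I\to Z$, $I'\to Z$, $I\to Z'$, $A_0^0\to Z'$, $A_j^b\to A_j^b$ | $0$ |
| 2 | the *gates* $A_j^1\to Z$ and $B_l^b\to A_j^{1-b}$ | $H$ |
| 3 | staying at $Z$ | $0$ |
| 3 | staying anywhere else | $1$ |

Every other trip and early exit is so costly that no optimal plan from the situations below uses it.

A gate is *open* if it has riders with values $H,H-1,\dots,1$. Otherwise it is *closed* and has no riders. There are no riders before time 2, when one of the following scenarios is revealed. All riders at time 3 want a trip within their location.

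- **Test $\sigma$**, for each $\sigma\in\mathbb Z_n$, has probability $1/(2n)$. The gates $B_l^b\to A_{l+\sigma}^{1-b}$ are open. At time 3, each $A_j^b$ has riders with values 2 and 1.
- **Event $i$**, for each block $i$, has probability $1/(4d)$. The gates $A_j^1\to Z$ with $j$ in block $i$ are open. At time 3, the stadium $Z$ has riders with values $N+d,\dots,1$.
- **The side scenario** has probability $1/4$. At time 3, $Z'$ has riders with values $N+2,\dots,1$.

Consecutive values differ by at most 1, so $\Lambda\le2$.

At most one driver is at the origin of any gate. Passing an open gate with its best rider adds zero net welfare. Passing a closed gate is worse than exiting, because $H$ exceeds every value at time 3.

**Step 1: optimal positions.** Suppose that, at time 1, $N'\in\{N,N-1\}$ regular drivers are at $I$ and the rest are at $I'$. Send the driver at $A_j$ to $A_j^{x_j}$ and the driver at $B_l$ to $B_l^{y_l}$, where $x_j$ and $y_l$ now denote bits. Put $X=\sum_jx_j$, $Y=\sum_ly_l$ and
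$$\chi=\frac{X(n-Y)+(n-X)Y}{n}.$$
Then $\chi\ge\min\{X,n-X\}$. If all $2n$ bits agree, $\chi=0$. Otherwise $\chi\ge1$: this is clear when $0<X<n$, and when $X\in\{0,n\}$, $\chi$ counts the bits $y_l$ that disagree with the $x_j$.

In test $\sigma$, the best welfare from time 2 is the largest number of locations $A_j^b$ that can be occupied at time 3. This number is
$$n+\#\{l:y_l=x_{l+\sigma}\}.$$
Its average over $\sigma$ is $2n-\chi$.

In event $i$, all regular drivers go to $Z$. They are joined by the $k_i$ drivers of block $i$ with $x_j=1$, who add
$$d+(d-1)+\dots+(d-k_i+1)=\frac{k_i(d+1)}2+\frac{k_i(d-k_i)}2 .$$
After weighting by $1/(4d)$ and summing over $i$, the first terms cancel the positioning cost $c_1X$.

In the side scenario, the $N'$ drivers at $I$ go to $Z'$. If $x_0=0$, the driver at $A_0^0$ joins them and adds $N+1-N'$.

Up to a constant that does not depend on the bits, expected welfare is therefore
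$$-\frac\chi2+\frac1{8d}\sum_ik_i(d-k_i)+\theta(1-x_0),\qquad\theta=\frac{N+1-N'}4-\frac38 .$$
The middle term is at most $\min\{X,n-X\}/8\le\chi/8$. Also $\theta=-1/8$ if $N'=N$, and $\theta=1/8$ if $N'=N-1$.

The expression equals $0$ when all bits are 1, and $\theta$ when all bits are 0. In every other case it is at most $-3/8+1/8=-1/4$. Hence:

- if $N'=N$, every optimal plan sets all bits to 1;
- if $N'=N-1$, every optimal plan sets all bits to 0.

At time 0, every optimal plan keeps all regular drivers at $I$. Indeed, a driver at $I$ has every option that she would have at $I'$. She can also add at least 1 in the side scenario, since at most $N+1$ drivers can reach $Z'$.

Now suppose that a mechanism has the stated properties, and that both conclusions of the theorem fail.

**Step 2: the payoff from following.** In the straightforward outcome from time 0, all bits are 1. By envy-freeness and individual rationality, all served riders on a trip pay the same fare, which is at most the lowest served value.

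From time 2, total fares minus costs are thus at most $2n$ in a test, at most $N+d$ in an event, and at most $2N$ in the side scenario. Over the whole horizon, expected fares minus costs are at most
$$n+\frac{N+d}4+\frac N2-nc_1\le2N-nc_1 .$$

The driver at $A_j$ can secure $-c_1$ by moving to $A_j^1$ and then exiting. The driver at $B_j$ can similarly secure 0. By SPIC, these drivers receive at least $-nc_1$ in total.

The expected total subsidy is less than $G$, and the regular drivers have equal payoffs by envy-freeness. Each regular driver therefore receives less than
$$2+G/N.$$

**Step 3: the payoff from deviating.** Let one regular driver move to $I'$ at time 0, and let everyone follow afterwards. The mechanism now sets all bits to 0.

In each event scenario, optimality sends all $N$ regular drivers to $Z$. It also makes every other driver exit at time 2, because remaining has a positive net cost. At time 3, a rider of value $d$ is left unserved at $Z$. By envy-freeness, each of the $N$ served riders pays at least $d$.

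From this last-period history, fares exceed payments by less than $G$. Only the regular drivers can be paid, and they are all in the same state. Each of them therefore receives more than $d-G/N$.

The deviator incurs no cost in any scenario, and all her other payments are nonnegative. The event scenarios have total probability $1/4$, so her expected payoff exceeds
$$(d-G/N)/4.$$

By SPIC and Step 2, we must have $(d-G/N)/4<2+G/N$. This says that $G>N(d-8)/5$, contradicting the definition of $G$. ∎
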